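# A Short Soundness Proof for Multiplicative Factorization of Binary NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-impeding noisy-AND (NIN-AND) tree models specify a conditional probability table (CPT) with one parameter per cause. Xiang (2012) gave a multiplicative factorization for binary models in minimal form, and his main theorem states that it reproduces the CPT exactly. We give a short, complete proof of this theorem under the same assumptions. Inactive causes are first removed from the factorization by a row-sum property. On the remaining tree, summing out auxiliary variables repeats the arithmetic that defines the CPT. One argument covers direct gates, dual gates and trees of any depth.

## 1 Introduction

In a Bayesian network (BN), the CPT of an effect grows exponentially with the number of its causes. Noisy-OR (Pearl, 1988) needs one parameter per cause, but its causes can only reinforce each other. NIN-AND tree models (Xiang and Jia, 2007) keep the parameter count and also let causes undermine each other.

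A multiplicative factorization (MF) carries such savings over to inference. It writes a CPT as a product of small potentials, possibly negative, with auxiliary variables summed out. MFs are known for noisy-OR and noisy-MAX (Takikawa and D'Ambrosio, 1999; Díez and Galán, 2003), have been combined with lazy propagation (Madsen and D'Ambrosio, 2000), and are related to tensor rank-one decomposition (Savicky and Vomlel, 2007). Xiang (2012) constructed an MF for binary minimal NIN-AND tree models. Later work treats multi-valued models (Xiang and Jin, 2017) and conversion to ordinary BNs (Xiang and Loker, 2018). We have not been able to consult these last two papers, and we compare with Xiang (2012), which has the only proof of the binary theorem known to us.

This note reproves the soundness of that MF, with potentials unchanged. The proof has the following features: (a) It disposes of inactive causes first, in the manner of barren node removal (Shachter, 1986). (b) It handles the remaining tree by two identities, one for product and one for complement. (c) It does not distinguish direct from dual gates until the link to the effect. (d) It needs no preliminary lemma, and covers the single-gate Theorems 1 and 2 of Xiang (2012) together with his multi-gate Theorem 3.

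Sec. 2 recalls the models and Sec. 3 their MF. Soundness is proven in Sec. 4 and carried over to whole BNs in Sec. 5. Sec. 6 compares the proof with the original.

## 2 NIN-AND Tree Models and Their CPTs

The definitions in this section follow Xiang and Jia (2007) and Xiang (2012). The effect $e$ and the causes $c_1,\dots,c_n$ are binary, with superscript 1 for true and 0 for false. A true cause is *active*. For a set $W$ of causes, $P(e^1\leftarrow W)$ is the probability that $e$ is true when exactly the causes in $W$ are active. We have

$$P(e^1\leftarrow\emptyset)=0,\qquad P(e^0\leftarrow W)=1-P(e^1\leftarrow W). \tag{1}$$

An *NIN-AND tree model* consists of single-causal probabilities $p_i=P(e^1\leftarrow\{c_i\})$ and a tree $T$. Each cause labels one root of $T$. The other nodes are gates, each either *direct* or *dual*. Links run downstream, from the roots to a single *leaf gate*. As in Xiang (2012), $T$ is assumed *minimal*: consecutive gates have opposite types. Every model has an equivalent minimal form (Xiang et al., 2009).

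Fix a configuration of the causes, with active set $X$. Consider a gate whose set $W$ of active upstream causes is nonempty. Split $W$ into nonempty groups $W_1,\dots,W_k$ according to the input by which they reach the gate. The model stipulates

$$\text{direct: } P(e^1\leftarrow W)=\prod_{j=1}^k P(e^1\leftarrow W_j),\qquad \text{dual: } P(e^0\leftarrow W)=\prod_{j=1}^k P(e^0\leftarrow W_j). \tag{2}$$

Call the applicable product the *value* of the gate. Let $q_i=p_i$ if $c_i$ feeds a direct gate, and $q_i=1-p_i$ if it feeds a dual gate.

For $X\neq\emptyset$, Eqns. (1) and (2) amount to the following computation. Delete the inactive causes and the gates with no active cause upstream, and call the result the *pruned tree* $T_X$. Each gate of $T_X$ has at least one input. Then evaluate $T_X$ from the roots down:

1. Each cause $c_i$ passes $q_i$ to its gate.
2. The value of a gate is the product of the numbers passed to it.
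3. A non-leaf gate of value $t$ passes $1-t$ to the next gate, since that gate has the opposite type.

If the leaf gate has value $v$, the CPT is given by

$$\big(P(e^0|c_1,\dots,c_n),\,P(e^1|c_1,\dots,c_n)\big)=\begin{cases}(1,\,0)&\text{if } X=\emptyset,\\ (1-v,\,v)&\text{if } X\ne\emptyset \text{ and the leaf gate is direct},\\ (v,\,1-v)&\text{if } X\ne\emptyset \text{ and the leaf gate is dual.}\end{cases} \tag{3}$$

## 3 MF of Tree Models in Matrix Form

The MF of Xiang (2012) replaces each gate of $T$ by an auxiliary variable with domain $\{0,1,2\}$, and links the variable of the leaf gate to $e$. The resulting graph $G$ is a tree, and each of its links carries a potential.

We write a function of one variable as a column vector, and denote the entrywise product by $\circ$. Put

$$\mathbf 1=(1,1,1)^{\top},\qquad u(t)=(t,1,0)^{\top},$$

$$N=\begin{pmatrix}-1&1&1\\0&1&0\\0&0&1\end{pmatrix},\qquad A=\begin{pmatrix}-1&1&1\\1&0&-1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\-1&1&0\end{pmatrix}.$$

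Matrix rows are indexed by the downstream variable of a link, and columns by the upstream variable. Tables 1 to 3 of Xiang (2012) then read as follows.

1. The link from $c_i$ to its gate carries $\mathbf 1$ if $c_i$ is inactive, and $u(q_i)$ if it is active.
2. A link between two gates carries $N$.
3. The link from the leaf gate to $e$ carries $A$ if the gate is direct, and $B$ if it is dual.

The *marginalized product* $g(e,c_1,\dots,c_n)$ is the product of all link potentials, summed over all auxiliary variables.

## 4 Soundness of MF

Theorem 1 establishes that the MF is exact.

**Theorem 1** (Xiang, 2012) *For every binary minimal NIN-AND tree model with one or more gates, and every configuration of its variables,*

$$g(e,c_1,\dots,c_n)=P(e|c_1,\dots,c_n).$$

Proof: Fix the causes, with active set $X$. Sum out the gate variables one at a time, each after all those upstream of it. Since $G$ is a tree, a variable whose turn has come occurs only in one vector per input, say $w_1,\dots,w_m$, and in the matrix $M$ on its downstream link. Summing it out replaces these factors by the vector $M(w_1\circ\dots\circ w_m)$, which is passed to the next variable. The vector passed to $e$ is $g(\cdot,c_1,\dots,c_n)$.

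*Pruning.* Begin with the gates that have no active cause upstream. Inactive causes pass $\mathbf 1$, and $N\mathbf 1=\mathbf 1$ because each row of $N$ sums to 1. So these gates receive only $\mathbf 1$ and pass only $\mathbf 1$ to other gates. If $X=\emptyset$, the vector passed to $e$ is $A\mathbf 1=B\mathbf 1=(1,0)^\top$, as Eqn. (3) requires. Otherwise, drop the factors $\mathbf 1$. What remains are the potentials on $T_X$ and on the link to $e$.

*Evaluation.* Each cause in $T_X$ passes $u(q_i)$, and

$$u(s)\circ u(t)=u(st),\qquad N\,u(t)=u(1-t). \tag{4}$$

These are rules 1 to 3 of Sec. 2, with each number $t$ written as $u(t)$. Hence, from the roots down, the vectors received by a gate of value $t$ multiply to $u(t)$. At the leaf gate they multiply to $u(v)$, and the vector passed to $e$ is

$$A\,u(v)=(1-v,\,v)^\top\ \text{ (direct)}\qquad\text{or}\qquad B\,u(v)=(v,\,1-v)^\top\ \text{ (dual)}.$$

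This is Eqn. (3). $\square$

Consider the example of Xiang (2012), where $c_1$ and $c_3$ feed a direct gate, which together with $c_2$ feeds a dual leaf gate, and $(p_1,p_2,p_3)=(0.85,\,0.8,\,0.7)$. With all causes active, the direct gate passes $N(u(0.85)\circ u(0.7))=u(0.405)$, and $e$ receives

$$B\big(u(0.405)\circ u(0.2)\big)=B\,u(0.081)=(0.081,\,0.919)^\top.$$

With only $c_2$ active, the direct gate passes $\mathbf 1$, and $e$ receives $B\,u(0.2)=(0.2,\,0.8)^\top$.

## 5 Soundness for NIN-AND Tree Modeled BNs

Consider a binary BN whose multi-parent families are given by minimal NIN-AND tree models. Replace each such CPT by its MF, with separate auxiliary variables for each family, and keep the other CPTs. Corollary 1 shows that the distribution is preserved.

**Corollary 1** *The product of the resulting potentials, summed over all auxiliary variables, is the joint distribution of the BN.*

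Proof: No auxiliary variable occurs in two families, so the sum splits into a product with one factor per family. By Theorem 1, each factor is the CPT of that family. $\square$

## 6 Comparison With the Original Proof

Xiang (2012) treats single direct gates and single dual gates in two theorems, with the second proof omitted for space. For larger trees, he defines a *valid marginalized product* by five conditions (his Def. 2). He verifies them at the roots (Lemma 1), propagates them by induction on path length with cases for the gate type (Prop. 2), and sketches the final step to $e$ (Theorem 3).

The vectors $\mathbf 1$ and $u(t)$ are the ones his five conditions describe, so they are not new here. Neither is the tool, which is ordinary variable elimination (Zhang and Poole, 1996). Obtaining a complement by subtracting from a state of constant weight 1 is the device of Takikawa and D'Ambrosio (1999) for noisy-OR.

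The simplification comes from pruning before evaluating, as the definition of the CPT does. The original induction runs over the whole tree and all configurations, so at every link it must track whether an upstream cause is active and which causal event is represented. After pruning, the first question no longer arises, and state 2 has weight zero throughout. The second is absorbed into the numbers $q_i$ and the value of a gate. The five conditions and their case analysis reduce to $N\mathbf 1=\mathbf 1$ and Eqn. (4). A single-gate model is just the case in which $N$ does not occur.

## 7 Conclusion

The MF of a binary minimal NIN-AND tree model is exact because it performs the computation that defines the model. It ignores inactive branches, multiplies at gates, and complements between gates. Multi-valued models use different potentials and are not covered by this note.
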